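\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{kor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Asymptotically Minimax Robust Hypothesis Testing Without a Minimax Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for G\"ul's theorem that minimax robust tests are obtained by maximizing the $u$-divergence over two convex uncertainty classes and minimizing it over $u$. Under the exponentially tilted distribution of an optimal pair, the log-likelihood ratio has mean zero. It is shown that this fact and Jensen's inequality lead directly to error bounds which hold over both classes. The saddle point, the uniqueness of the test, and its agreement with the single-sample minimax robust test whenever the latter exists, then follow from the inequality of arithmetic and geometric means. The theorems of Sion, Cram\'er and Huber--Strassen are not needed, and neither are moment or threshold separation conditions. In addition, least favorable distributions are proven to exist for $f$-divergence neighborhoods, and their parametric forms for the KL-, $\alpha$- and symmetrized $\alpha$-divergences are recovered from one formula.
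\end{abstract}

\section{Introduction}
In robust hypothesis testing, the distribution of the data under the hypothesis $\mathcal{H}_j$ is only known to lie in an uncertainty class $\mathscr{G}_j$. For some classes there is a pair of least favorable distributions (LFDs) whose likelihood ratio test is minimax for every sample size. For many others there is no such pair, and least favorability is required of the error exponents only. The main result of G\"ul \cite{gul} is that a single design rule serves both situations, namely
\begin{equation}\label{design}
\min_{u\in(0,1)}\ \max_{(G_0,G_1)\in\mathscr{G}_0\times\mathscr{G}_1}D_u(G_0,G_1),\qquad D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu .
\end{equation}
A saddle point of \eqref{design} yields an asymptotically minimax robust test. This test is unique, and it is single-sample minimax robust if any test is. The purpose of this paper is to prove these statements by elementary means.

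\subsection{Related work}
Finite-sample minimax robust tests go back to Huber \cite{huber} and to Huber and Strassen \cite{hs}, and their design through a distance criterion was studied by Poor \cite{poor}. In \cite{gul}, and in the two papers which supersede it \cite{gul1,gul2}, the saddle value of \eqref{design} comes from Sion's theorem \cite{sion}, the error exponents from Cram\'er's theorem, and the link to finite samples from the characterization of LFDs by $f$-divergences in \cite{hs}. In \cite{gul2}, the two solutions are identified under the assumption that the maximizing pair is unique. An asymptotic solution can exist without a finite-sample one \cite{gul3}.

Testing two convex classes by means of a closest pair is an older idea. For $u=1/2$ it is due to Le Cam and Birg\'e \cite{lecam,birge}, see also \cite{gjn}. For a single pair, the best exponent was found by Chernoff \cite{chernoff}. For closed convex classes on a finite alphabet, it was found by Brand\~ao, Harrow, Lee and Peres \cite{bhlp} through a first-order argument at the closest pair, see also \cite{msw}. The closest recent work is by Vera-Sig\"uenza and Esposito \cite{ve}, who consider asymmetric error constraints. They obtain the moment bounds \eqref{moments} below for a maximizer of $D_u$ at a fixed $u$, and use Sion's theorem to determine exact exponents on finite alphabets.

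\subsection{Motivation}
\begin{enumerate}
\item The minimizing $u$ changes when the distributions are perturbed. This is the central difficulty of \eqref{design}. The usual remedies are to exchange the two optimizations by a minimax theorem, or to differentiate the optimal value through the moving minimizer. It is desirable to avoid both.
\item The definition of robustness concerns one fixed test under all distributions, whereas \eqref{design} evaluates every pair with its own likelihood ratio. A complete proof has to pass from the latter to the former. Moreover, Sion's theorem does not show that the maximum is attained.
\end{enumerate}

\subsection{Summary of the paper and its contributions}
\begin{enumerate}
\item The main theorem is proven in Section~\ref{sec3} as an equivalence, on an arbitrary sample space. The simplification lies in inequality \eqref{jensen}. It holds for all values of the parameter at once, so the position of the new minimizer is irrelevant. The saddle point thereby becomes a consequence of the proof instead of its starting point. The deepest result used is the central limit theorem.
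\item Uniqueness and single-sample minimax robustness are both read off from the equality case of one pointwise inequality. The maximizing pair is not required to be unique.
\item As supplements, which the main proof does not use, existence and the parametric forms of the LFDs are established for $f$-divergence neighborhoods (see Theorems~\ref{exist} and~\ref{param}).
\end{enumerate}
The individual tools are classical. Lemma~\ref{tilt} is Chernoff's theorem with the usual proof by tilting, cf.\ \cite{br}. Inequality \eqref{jensen} is the easy half of the variational formula for the R\'enyi divergence \cite{veh}, evaluated at the tilted distribution. The step from $\E[\log R]\leq0$ to $\E[r]\leq1$ is familiar from log-optimal portfolios and reverse information projections \cite{bc,lrr}. The contribution is their combination. The separate Neyman--Pearson designs of \cite{gul} and its explicit clipped LFDs are not treated.

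\subsection{Outline of the paper}
Section~\ref{sec2} contains the definitions and Section~\ref{sec3} the main theorem with its proof. Divergence neighborhoods are the subject of Section~\ref{sec4}, for which the existence proof is given in the Appendix. Conclusions are drawn in Section~\ref{sec5}.

\subsection{Notations}
All distributions have densities with respect to a $\sigma$-finite measure $\mu$ on $(\Omega,\mathscr{A})$. A distribution and its density share a letter, in upper and lower case respectively, and $G[\cdot]$ also denotes probability under independent sampling from $G$. Relations between functions hold $\mu$-almost everywhere. A \emph{pair} is an element of $\mathscr{G}_0\times\mathscr{G}_1$, and it is \emph{positive} if both of its densities are strictly positive.

\section{Fundamentals of Minimax Robust Hypothesis Testing}\label{sec2}
Throughout, $\mathscr{G}_0$ and $\mathscr{G}_1$ are disjoint and convex. Under $\mathcal{H}_j$, the observations $Y_1,\ldots,Y_n$ are independent with a common distribution $G_j\in\mathscr{G}_j$. As in the problem statement of \cite[Section V-C]{gul}, the LFDs $(\hat G_0,\hat G_1)$ are sought among the positive pairs. The other members of the classes may have zeros. Let
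\begin{equation*}
\hat l=\hat g_1/\hat g_0,\qquad X=\log\hat l,\qquad T_n=\sum_{k=1}^nX(Y_k).
\end{equation*}
The test with threshold $t$ decides for $\mathcal{H}_1$ if and only if $T_n>nt$. The \emph{exponent} of a sequence $p_n$ is $\liminf_n-\frac1n\log p_n$. The exponent of a sequence of tests is that of the sum of the two error probabilities. Weighting them by positive priors does not change it.

\begin{defn}[Asymptotic minimax robustness]
A positive pair $(\hat G_0,\hat G_1)$ and its test with $t=0$ are asymptotically minimax robust if, for every pair $(G_0,G_1)$, the exponents of $G_0[T_n>0]$ and $G_1[T_n\leq0]$ are at least those of $\hat G_0[T_n>0]$ and $\hat G_1[T_n\leq0]$, respectively.
\end{defn}
These four sequences are supermultiplicative, so their exponents are limits, as in \cite{gul}.

\begin{defn}[Single-sample minimax robustness]
A pair $(G_0^*,G_1^*)$ with likelihood ratio $l_*:\Omega\to[0,\infty]$ is single-sample minimax robust if, for every pair $(G_0,G_1)$ and every $t\geq0$,
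\begin{equation}\label{smr}
G_0[l_*<t]\geq G_0^*[l_*<t],\qquad G_1[l_*<t]\leq G_1^*[l_*<t].
\end{equation}
\end{defn}

The integral defining $D_v$ is taken over $\{g_0g_1>0\}$. By dominated convergence, $D_v$ is then continuous in $v\in[0,1]$. Let
\begin{equation*}
\rho(G_0,G_1)=\min_{v\in[0,1]}D_v(G_0,G_1).
\end{equation*}
Two elementary facts will be used. The first is referred to as \emph{mixing}. If a pair is mixed with a positive pair, with weights $1-s$ and $s>0$, the result is positive and each $D_v$ retains at least the fraction $1-s$ of its value. Hence, if there is a positive pair, an upper bound on $D_v$ or $\rho$ over the positive pairs holds over all pairs.

The second is the inequality of arithmetic and geometric means for $h^ug_0$ and $h^{u-1}g_1$. For $u\in(0,1)$ and any measurable $h:\Omega\to(0,\infty)$, it gives
\begin{equation}\label{amgm}
D_u(G_0,G_1)\leq(1-u)\,\E_{G_0}[h^u]+u\,\E_{G_1}[h^{u-1}],
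\end{equation}
with equality if and only if $g_1=hg_0$.

\section{Asymptotic Minimax Robustness}\label{sec3}
\subsection{The Tilted Distribution}
Fix a positive pair $(\hat G_0,\hat G_1)$. Since $\hat G_0\neq\hat G_1$, the function $v\mapsto D_v(\hat G_0,\hat G_1)=\E_{\hat G_0}[e^{vX}]$ is strictly convex. It equals $1$ at both ends of $[0,1]$, so it has a unique minimizer $u\in(0,1)$, with minimum $\hat\rho\in(0,1)$. The tilted distribution $Q$ is defined by
\begin{equation*}
q=\hat g_1^u\hat g_0^{1-u}/\hat\rho .
\end{equation*}

\begin{lem}\label{tilt}
The mean $\E_Q[X]$ is zero. Both $\hat G_0[T_n>0]$ and $\hat G_1[T_n\leq0]$ have exponent $-\log\hat\rho$, and no sequence of tests has a larger exponent under $(\hat G_0,\hat G_1)$.
\end{lem}
\begin{IEEEproof}
The function $\E_Q[e^{sX}]=D_{u+s}(\hat G_0,\hat G_1)/\hat\rho$ is finite near $s=0$ and has a strict minimum there. Hence $X$ has mean zero and a finite positive variance under $Q$. From $\hat g_j=\hat\rho\,e^{(j-u)X}q$,
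\begin{equation*}
\hat G_0[T_n>0]=\hat\rho^n\,\E_Q\big[e^{-uT_n}\mathbf{1}_{\{T_n>0\}}\big],\qquad
\hat G_1[T_n\leq0]=\hat\rho^n\,\E_Q\big[e^{(1-u)T_n}\mathbf{1}_{\{T_n\leq0\}}\big].
\end{equation*}
Both expectations are at most $1$. They are at least $e^{-\sqrt n}$ times $Q[0<T_n\leq\sqrt n]$ and $Q[-\sqrt n\leq T_n\leq0]$, respectively, and these probabilities have positive limits by the central limit theorem. Finally, this test minimizes the sum of the error probabilities, because it selects the larger joint density at every point.
\end{IEEEproof}

\subsection{Characterization of the Robust Test}
\begin{thm}\label{main}
For a positive pair $(\hat G_0,\hat G_1)$, with $u$ and $\hat\rho$ as above, the following are equivalent.
\begin{itemize}
\item[(a)] The pair maximizes $\rho$ over $\mathscr{G}_0\times\mathscr{G}_1$.
\item[(b)] For every pair $(G_0,G_1)$,
\begin{equation}\label{moments}
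\E_{G_0}[\hat l^{\,u}]\leq\hat\rho,\qquad\E_{G_1}[\hat l^{\,u-1}]\leq\hat\rho .
\end{equation}
\item[(c)] The pair and $u$ form a saddle point of \eqref{design}, i.e., for every pair $(G_0,G_1)$ and every $v\in[0,1]$,
\begin{equation*}
D_u(G_0,G_1)\leq D_u(\hat G_0,\hat G_1)\leq D_v(\hat G_0,\hat G_1).
\end{equation*}
\item[(d)] The pair is asymptotically minimax robust.
\end{itemize}
These conditions hold if the pair is single-sample minimax robust. Whenever they hold, so do the following statements.
\begin{enumerate}
\item \emph{Optimality.} For $t=0$, both error probabilities are at most $\hat\rho^n$, for every $n$ and every pair. No sequence of tests has a worst-case exponent above $-\log\hat\rho$, and every threshold $t\neq0$ gives a strictly smaller one.
\item \emph{Uniqueness.} The only minimizer of $v\mapsto\sup_{(G_0,G_1)}D_v$ is $u$. Every maximizer of $D_u$, and in particular every asymptotically minimax robust pair, satisfies $g_1=\hat lg_0$.
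\item \emph{Single sample.} If a single-sample minimax robust pair exists, then its likelihood ratio is $\hat l$, and $(\hat G_0,\hat G_1)$ is itself single-sample minimax robust.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a)$\Rightarrow$(b). For $G_0\in\mathscr{G}_0$ and $0<s\leq1/2$, put $r=g_0/\hat g_0$ and $R=1-s+sr$. By convexity, the distribution $G_s$ with density $R\hat g_0$ belongs to $\mathscr{G}_0$. The pair $(G_s,\hat G_1)$ is positive, so it has its own minimizer $v\in(0,1)$. By (a), Jensen's inequality and $\E_Q[X]=0$,
\begin{equation}\label{jensen}
1\geq\frac{D_v(G_s,\hat G_1)}{\hat\rho}=\E_Q\big[R^{1-v}e^{(v-u)X}\big]\geq\exp\big((1-v)\,\E_Q[\log R]\big).
\end{equation}
Thus $\E_Q[\log R]\leq0$, whatever the value of $v$. The functions $s^{-1}\log R$ are bounded below by $-2$ and tend to $r-1$ as $s\downarrow0$. Fatou's lemma gives $\E_Q[r]\leq1$, which is the first inequality in \eqref{moments}. The second follows by exchanging the hypotheses.

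(b)$\Rightarrow$(c). Take $h=\hat l$ in \eqref{amgm}. The right-hand inequality is the definition of $u$.

(c)$\Rightarrow$(a). For every pair, $\rho(G_0,G_1)\leq D_u(G_0,G_1)\leq\hat\rho$.

(b)$\Rightarrow$(d). By Markov's inequality and independence,
\begin{equation}\label{markov}
G_0[T_n>0]\leq\big(\E_{G_0}[\hat l^{\,u}]\big)^n\leq\hat\rho^n,\qquad
G_1[T_n\leq0]\leq\big(\E_{G_1}[\hat l^{\,u-1}]\big)^n\leq\hat\rho^n .
\end{equation}
By Lemma~\ref{tilt}, the exponents under $\hat G_0$ and $\hat G_1$ are exactly $-\log\hat\rho$.

(d)$\Rightarrow$(a). Under a positive pair $(G_0,G_1)$, the test based on $\hat l$ has an exponent of at least $-\log\hat\rho$. By Lemma~\ref{tilt} applied to $(G_0,G_1)$, this exponent is at most $-\log\rho(G_0,G_1)$. Hence $\rho(G_0,G_1)\leq\hat\rho$, and mixing extends this bound to all pairs.

If $(\hat G_0,\hat G_1)$ is single-sample minimax robust, then (b) follows from \eqref{smr}, because $x^u$ is increasing and $x^{u-1}$ is decreasing. It remains to derive 1)--3) from (a)--(d).

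1) The first two claims are \eqref{markov} and Lemma~\ref{tilt}. For $t>0$, choose $M>t$ such that $p=\hat G_1[X\leq M]>\hat\rho$, and let $k=\lfloor nt/M\rfloor$. Then $\hat G_1[T_n\leq nt]\geq p^k\,\hat G_1[T_{n-k}\leq0]$, and the exponent of the right-hand side is smaller than $-\log\hat\rho$. The case $t<0$ is symmetric.

2) For $v\neq u$ we have $\sup D_v\geq D_v(\hat G_0,\hat G_1)>\hat\rho=\sup D_u$. By (b), a maximizer of $D_u$ gives equality in \eqref{amgm} with $h=\hat l$, so that $g_1=\hat lg_0$. An asymptotically minimax robust pair is such a maximizer, since $D_u\geq\rho=\hat\rho$ for it by (a).

3) Let $(G_0^*,G_1^*)$ satisfy \eqref{smr}. By the monotonicity of the two powers and by (c),
\begin{equation}\label{order}
\begin{aligned}
\E_{\hat G_0}[l_*^u]&\leq\E_{G_0^*}[l_*^u]=D_u(G_0^*,G_1^*)\leq\hat\rho,\\
\E_{\hat G_1}[l_*^{u-1}]&\leq\E_{G_1^*}[l_*^{u-1}]=D_u(G_0^*,G_1^*)\leq\hat\rho .
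\end{aligned}
\end{equation}
Hence $0<l_*<\infty$, and \eqref{amgm} for $(\hat G_0,\hat G_1)$ and $h=l_*$ is an equality. Therefore $l_*=\hat l$, and equality holds throughout \eqref{order}. Stochastically ordered random variables with the same finite mean have the same distribution. So $\hat l$ has the same distribution under $\hat G_j$ as under $G_j^*$, and \eqref{smr} holds for $(\hat G_0,\hat G_1)$.
\end{IEEEproof}

\begin{rem}
In \eqref{jensen}, only one distribution is varied at a time. Hence (b) already follows if each $\hat G_j$ maximizes $D_u$ while the other is held fixed. The coupled formulation in \cite[Section V-C]{gul} is therefore also equivalent to (a)--(d).
\end{rem}

\subsection{Saddle Value Condition}
Convexity alone cannot guarantee a maximizing pair, as the Bernoulli classes with parameters in $(0,1/3)$ and $(2/3,1)$ show. The saddle value exists nevertheless.

\begin{kor}\label{value}
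If there is a positive pair, then
\begin{equation*}
\min_{v\in[0,1]}\ \sup_{(G_0,G_1)}D_v(G_0,G_1)=\sup_{(G_0,G_1)}\ \min_{v\in[0,1]}D_v(G_0,G_1)=:\rho_* .
\end{equation*}
\end{kor}
\begin{IEEEproof}
Take finitely many positive pairs, and replace the classes by the convex hulls of their components. As a minimum of continuous functions of the weights, $\rho$ is upper semicontinuous there and attains its maximum. By (a)$\Rightarrow$(c), some $v$ satisfies $D_v\leq\rho_*$ for all the chosen pairs. Since $[0,1]$ is compact, one $v$ does so for all positive pairs, and by mixing for all pairs. The reverse inequality is trivial.
\end{IEEEproof}

\begin{rem}
By \eqref{markov}, the finitely many pairs in this proof also admit a common test with both error probabilities at most $\rho_*^n$. The randomized tests form a weak$^*$ compact subset of $L^\infty(\mu^n)$, on which the error probabilities are continuous. So one randomized test achieves this bound for all positive pairs and, by approximation with mixtures, for all pairs. Together with Lemma~\ref{tilt}, this shows that $-\log\rho_*$ is the best worst-case exponent even if LFDs do not exist.
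\end{rem}

\section{Least Favorable Distributions}\label{sec4}
Let $\varphi:(0,\infty)\to[0,\infty)$ be convex with $\varphi(1)=0$, and put $\varphi(0)=\varphi(0+)\in[0,\infty]$. Nonnegativity is no restriction, since a supporting line at $1$ can be subtracted. For nominal densities $f_j>0$ and radii $\epsilon_j>0$, consider the classes
\begin{equation}\label{balls}
\mathscr{G}_j=\{G:D_\varphi(G,F_j)\leq\epsilon_j\},\qquad D_\varphi(G,F)=\int\varphi(g/f)f\,d\mu,
\end{equation}
which are again assumed to be disjoint. They include the KL-, $\alpha$-, symmetrized $\alpha$-divergence and total variation neighborhoods.

\begin{thm}\label{exist}
For the classes \eqref{balls}, there is a positive pair which satisfies (a)--(d).
\end{thm}
The proof is given in the Appendix. For smooth $\varphi$, the form of this pair follows from (b).

\begin{thm}\label{param}
Let $\varphi$ be strictly convex and differentiable on $(0,\infty)$. Then the LFDs are unique. A positive pair with minimizer $u$ is the pair of LFDs if and only if, for $j\in\{0,1\}$ and some $\lambda_j>0$ and $\nu_j\in\mathbb{R}$,
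\begin{equation}\label{kkt}
D_\varphi(\hat G_j,F_j)=\epsilon_j,\qquad h_j=\lambda_j\varphi'(\hat g_j/f_j)+\nu_j,
\end{equation}
where $h_0=(1-u)\hat l^{\,u}$ and $h_1=u\hat l^{\,u-1}$.
\end{thm}
\begin{IEEEproof}
Condition (b) says that $\hat G_j$ maximizes the linear functional $\E_G[h_j]$ over $\mathscr{G}_j$. The index $j$ is dropped. If \eqref{kkt} holds, the tangent inequality for $\varphi$ gives
\begin{equation*}
\E_G[h]-\E_{\hat G}[h]\leq\lambda\big(D_\varphi(G,F)-\epsilon\big)\leq0
\end{equation*}
for all $G\in\mathscr{G}$, which is (b).

Conversely, assume (b). Let $V$ be the space of bounded functions $\psi$ with $\E_{\hat G}[\psi]=0$ which vanish outside some set $\{|\log(\hat g/f)|\leq k\}$. Along the densities $(1+s\psi)\hat g$, the derivatives of the objective and of the divergence at $s=0$ are
\begin{equation*}
A(\psi)=\E_{\hat G}[\psi h],\qquad B(\psi)=\E_{\hat G}[\psi\,\varphi'(\hat g/f)].
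\end{equation*}
Only constants are orthogonal to all of $V$. As $h$ is not constant, $A\neq0$, so the constraint must be active. In particular $\hat g\neq f$, and hence $B\neq0$. Optimality means that $B(\psi)<0$ implies $A(\psi)\leq0$. Adding arbitrary elements of $\ker B$ to one such $\psi$ shows that $A$ vanishes on $\ker B$. Thus $A=\lambda B$ with $\lambda>0$, which is \eqref{kkt}.

Finally, $\rho$ is concave, so the midpoint of two pairs of LFDs is a pair of LFDs. Its constraints are active, and by the strict convexity of $\varphi$ the two pairs coincide.
\end{IEEEproof}

\begin{rem}
For the KL-divergence $\varphi'=\log$, and for the $\alpha$-divergence $\varphi'(x)=(1-x^{\alpha-1})/(1-\alpha)$. Then \eqref{kkt} reads, respectively,
\begin{equation*}
\hat g_j=\exp\Big(\frac{h_j-\nu_j}{\lambda_j}\Big)f_j,\qquad
\hat g_j=\Big(1+\frac{1-\alpha}{\lambda_j}(\nu_j-h_j)\Big)^{\frac1{\alpha-1}}f_j .
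\end{equation*}
For the symmetrized $\alpha$-divergence, $(1-x^{-\alpha})/\alpha$ is added to the latter $\varphi'$. These are the forms in \cite[Theorems VI.1, VI.3 and VI.4]{gul}. The five parameters satisfy the two normalizations, the two active constraints and $\E_Q[X]=0$.
\end{rem}

\section{Conclusions}\label{sec5}
The design rule \eqref{design} was shown to be necessary and sufficient for asymptotic minimax robustness. The proof rests on the identity $\E_Q[X]=0$. With the central limit theorem it gives the error exponents under the LFDs, and with Jensen's inequality it gives the matching bounds for all other distributions. The saddle point, uniqueness and the single-sample statement then require only \eqref{amgm}. The following question is not addressed here:
\begin{itemize}
\item Does \eqref{jensen} have a counterpart for Markov observations, with $Q$ replaced by a tilted chain?
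\end{itemize}

\appendices
\section{Proof of Theorem~\ref{exist}}
\begin{IEEEproof}
Replacing $\mu$ by the equivalent measure $F_0$ changes neither $D_v$ nor $D_\varphi$, so let $\mu(\Omega)=1$.

\noindent\textbf{1. A convergent maximizing sequence.} This step is the convexity argument of Delbaen and Schachermayer \cite[Lemma A1.1]{ds}. The sets of pairs $K_m=\{\rho\geq\rho_*-1/m\}$ are nonempty, convex and decreasing. Let $\eta_m$ be the infimum of $\int(e^{-g_0}+e^{-g_1})d\mu$ over $K_m$, so that $\eta_m\uparrow\eta\leq2$. Choose $(g_{0,m},g_{1,m})\in K_m$ within $1/m$ of this infimum. For $k\geq m$, the midpoint of the $k$th and $m$th pairs lies in $K_m$. Expanding the squares therefore gives
\begin{equation*}
\sum_{j=0}^1\int\big(e^{-g_{j,m}/2}-e^{-g_{j,k}/2}\big)^2d\mu\leq\eta-\eta_m+\frac2m .
\end{equation*}
By the completeness of $L^2$, there are functions $a_j$ with $g_{j,m}\to a_j$ almost everywhere along a subsequence. Fatou's lemma gives $\int a_j\,d\mu\leq1$.

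\noindent\textbf{2. A maximizer.} Any lost mass is restored by setting $\hat g_j=a_j+1-\int a_j\,d\mu$. Let
\begin{equation*}
E_m=\{g_{0,m}\leq a_0+1,\ g_{1,m}\leq a_1+1\},\qquad\Pi_mg=g\mathbf{1}_{E_m}+\int_{\Omega\setminus E_m}g\,d\mu .
\end{equation*}
The map $\Pi_m$ is the Markov kernel which replaces an observation outside $E_m$ by a draw from $\mu$. By the data processing inequality \cite{csiszar}, applying the same kernel to both arguments does not increase $D_\varphi$ and does not decrease $D_v$, $0<v<1$. Since $\mathbf{1}_{E_m}\to1$, dominated convergence yields $\Pi_mg_{j,m}\to\hat g_j$ and $\Pi_mf_j\to f_j$ almost everywhere. Fatou's lemma now gives $D_\varphi(\hat G_j,F_j)\leq\epsilon_j$. As $\Pi_mg_{j,m}\leq a_j+2$, dominated convergence gives $D_v(\hat G_0,\hat G_1)\geq\rho_*$ for $0<v<1$. Hence $(\hat G_0,\hat G_1)$ maximizes $\rho$.

\noindent\textbf{3. Positivity.} Since $\hat G_0\neq\hat G_1$, we have $\rho_*<1$. Let $u$ attain the minimum on the left-hand side of Corollary~\ref{value}. Then $(\hat G_0,\hat G_1)$ maximizes $D_u$, and $0<u<1$ because $D_0(F_0,F_1)=D_1(F_0,F_1)=1$. For $0<s<1$,
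\begin{equation*}
\rho_*\geq D_u\big((1-s)\hat G_0+sF_0,\hat G_1\big)\geq(1-s)\rho_*+s^{1-u}\int_{\{\hat g_0=0\}}\hat g_1^uf_0^{1-u}d\mu .
\end{equation*}
Letting $s\downarrow0$ shows that the integral is zero. By symmetry, $\hat g_0$ and $\hat g_1$ vanish on the same set $N$.

Suppose that $\mu(N)>0$, and let $w$ be the density proportional to $\min(f_0,f_1)\mathbf{1}_N$. The ratio $\hat g_1/\hat g_0$ is not constant outside $N$. Hence, for some $c>0$, it is not constant on $C=\{\hat g_0\geq2cf_0,\ \hat g_1\geq2cf_1\}$. Consider the densities
\begin{equation*}
g_j=(1-s\mathbf{1}_C)\hat g_j+s\hat G_j[C]\,w .
\end{equation*}
For small $s>0$, the ratio to $f_j$ is lowered only within $[c,\infty)$ and raised only within $[0,c]$. Subtracting a supporting line at $c$ makes $\varphi$ nondecreasing on the first interval and nonincreasing on the second, and it shifts $D_\varphi$ by a constant. Thus $G_j\in\mathscr{G}_j$. However,
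\begin{equation*}
D_u(G_0,G_1)-\rho_*=s\Big(\hat G_1[C]^u\,\hat G_0[C]^{1-u}-\int_C\hat g_1^u\hat g_0^{1-u}d\mu\Big)>0
\end{equation*}
by the strict form of H\"older's inequality, a contradiction. So the pair is positive, and Theorem~\ref{main} applies.
\end{IEEEproof}

\end{document}
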